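\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Mech}{\mathcal{M}}
\newcommand{\Cell}{\mathcal{A}}
\newcommand{\AC}{\Omega_{\rm AC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Differential Privacy of Lossless, Fixed-Voltage AC Power Flow
Data with Polylogarithmic Error on Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of all branch flows of a public network whose
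injections are confidential. Each flow is an increasing, possibly nonlinear,
function of an angle difference. The main example is lossless AC power flow
with fixed voltage magnitudes and angle differences of at most $\pi/2$. On
every topology, a purely differentially private mechanism can output a
synthetic operating point whose largest flow error is polylogarithmic in the
size of the network. We give no efficient implementation of this mechanism. A
second one, for Lipschitz branch laws and bounded angles, solves a
polylogarithmic number of convex programs. Its mean error is polylogarithmic on
every topology, and its largest error can be made polylogarithmic when the
treewidth is bounded. In contrast, noise from a fixed distribution, added to
the flows or to the injections, has polynomial error on some AC networks of
treewidth two.
\end{abstract}

\section{Introduction}
A published grid case is useful to the extent that it resembles the real one,
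and its line flows are a large part of that resemblance. Those flows also
determine every load. Differential privacy \cite{DMNS} offers a way to publish
them approximately. In power systems it has been used to obfuscate loads in
test cases \cite{Mak}, to dispatch radial feeders \cite{Dvorkin}, and to
generate synthetic voltage phasors \cite{Campbell}.

Zhou, Anderson and Low \cite{ZAL} asked how the required noise depends on the
network. For regional totals of a DC optimal power flow (OPF) solution, they
showed that the noise need not grow with the network if generation is nearly
monotone in the loads. They also proved that radial networks are monotone.
Their argument bounds an $L_1$-sensitivity. It gives no comparable result for
branch flows, because one extra megawatt may cross a great many branches. For
linear queries this difficulty is met with correlated noise, designed in
advance from the query matrix \cite{HT,NTZ}. In an AC network, however, the
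route of the extra megawatt depends on the private operating point. The only
general guarantees we know for nonlinear flows come from perturbing every
injection or every flow, and they are polynomial in the size of the network.

We show that a different monotonicity, that of the branch laws, is enough to
remove this polynomial factor. Suppose that the network has $E$ branches, obeys
the lossless model of Section~\ref{sec:model}, and must hide a change of
$\Delta$ in one injection at privacy level $\varrho$. Then all flows can be
released with error $O((\Delta/\varrho)\log^8E)$, whatever the topology and the
susceptances (Theorem~\ref{thm:max}). The reason is that the injections near a
given one produce few distinguishable flow patterns (Theorem~\ref{thm:cover}).
For Lipschitz laws and bounded angles, a mechanism built from convex programs
has polylogarithmic mean error on every topology, and polylogarithmic maximum
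error at bounded treewidth (Theorem~\ref{thm:convex}). No fixed distribution of
additive noise on flows or injections matches these maximum-error bounds
(Theorem~\ref{thm:fixed}). For OPF data, the noise scale that \cite{ZAL} spends
on regional totals suffices, up to logarithms, for the entire operating point
(Corollary~\ref{cor:opf}).

Several of our tools are borrowed. Comparison and $L_1$-contraction principles
are classical \cite{BS}, and \cite{VMC} develops comparison for flow networks.
The symmetry step in Theorem~\ref{thm:cover} follows Clarkson's sampling lemma
\cite{Clarkson} and the argument for stable lotteries in \cite{CJMW}.
Theorem~\ref{thm:max} uses the exponential mechanism \cite{MT} with a distance
score \cite{AD}, inside a loop in the spirit of boosting for queries
\cite{DRV}. The exponential mechanism is also run on short sketches in
\cite{CSS26}. The shrinking boxes of Theorem~\ref{thm:convex} are related to
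localization in private convex optimization \cite{FKT}.

The results have limits. They do not cover losses, reactive power, or the
privacy of line parameters. The bounds are asymptotic, and their constants and
exponents are too large to suggest a gain on present-day grids.
Theorem~\ref{thm:max} settles how much error is needed, up to logarithms, but
says nothing about running time.

\section{Background}
\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|z\|_D=\sum_{x\in D}|z_x|$. The number of
nonzero entries of $z$ is $\|z\|_0$. The set $\Ball(s,r)$ is the closed $L_1$
ball of radius $r$ around $s$, and $\dist$ is $L_1$ distance. A \emph{cube} of
radius $\alpha$ is a closed $L_\infty$ ball of that radius. Constants in
$O(\cdot)$ are absolute.

\subsection{System Model}\label{sec:model}
The network is a connected graph with buses $\V=\{0\}\cup[n]$ and $E$ oriented
branches. Put $N=n+1\ge2$. Bus $0$ is the slack bus. For $D\subseteq\V$, let
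$\partial D$ be the set of buses outside $D$ that have a neighbor in $D$. Given
angles $\theta\in\R^{\V}$ with $\theta_0=0$, branch $e=(i,j)$ carries the flow
\[
p_e(\theta)=\phi_e(\theta_i-\theta_j).
\]
Let $h_x(\theta)$ be the net flow out of bus $x$, so that
$\sum_{x\in\V}h_x(\theta)=0$. For injections $s\in\R^n$, the power flow
equations are
\begin{equation}\label{eq:pf}
h_x(\theta)=s_x,\qquad x\in[n].
\end{equation}

\begin{assumption}\label{as:law}
Each law $\phi_e:\R\to\R$ is continuous, strictly increasing and onto. The
graph and the laws are public.
\end{assumption}

This assumption is in force throughout. For lossless AC flow with fixed voltage
magnitudes, take $\phi_e(t)=b_e\sin t$ on $[-\pi/2,\pi/2]$, where $b_e>0$, and
continue it with slope $b_e$ outside this interval. Let $\AC$ be the set of
injections for which \eqref{eq:pf} has a solution with
$|\theta_i-\theta_j|\le\pi/2$ on every branch. Angles here are real numbers, so
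solutions that wind around a cycle are excluded. On $\AC$ the continuation
plays no role. The assumption also covers the law $b_e\sign(t)|t|^{1/2}$ of
passive gas and water networks.

\subsection{Optimal Power Flow}
A \emph{dispatch rule} maps each load vector in its domain to a generation
vector with the same total. An OPF problem with a unique optimum is an example.
Following \cite{ZAL}, the rule is \emph{$(\Delta,\varepsilon)$-monotone} if,
whenever one load rises by at most $\Delta$, the generators that move down lose
at most $\varepsilon$ in total. Generation then changes by at most
$\Delta+2\varepsilon$ in $L_1$, and the injections by at most
$2(\Delta+\varepsilon)$.

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS,ZAL}]
A mechanism $\Mech$ is \emph{$(\Delta,\varrho)$-differentially private} if
\[
\Prob\{\Mech(s)\in W\}\le e^{\varrho}\,\Prob\{\Mech(s')\in W\}
\]
for all events $W$ and all inputs $s,s'$ that differ in one entry, by at most
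$\Delta$.
\end{definition}

Call $\Mech$ \emph{$\kappa$-private} if the inequality holds for all
$s,s'\in\R^n$ with $\kappa\|s-s'\|_1$ in place of $\varrho$. This implies
$(\Delta,\kappa\Delta)$-differential privacy. The parameters $\kappa$ add under
adaptive composition, and post-processing preserves them. We use two standard
mechanisms \cite{MT,DR}.

\begin{lemma}\label{lem:dp}
(a) Suppose $\|g(s)-g(s')\|_1\le\|s-s'\|_1$ for all $s,s'$. Adding independent
Laplace noise of scale $1/\kappa$ to the entries of $g(s)$ is $\kappa$-private.

(b) Let a public set $\Cell\subseteq\R^n$ be partitioned into $k$ nonempty
cells. Choosing a cell $\Cell'$ with probability proportional to
$\exp(-\kappa\dist(s,\Cell')/2)$ is $\kappa$-private. With probability at least
$1-\beta$,
\[
\dist(s,\Cell')\le\dist(s,\Cell)+(2/\kappa)\ln(k/\beta).
\]
\end{lemma}

\section{Preliminaries}
\subsection{Power Flow Operator}
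We will need power flows with constrained angles. A \emph{box}
$I=\prod_xI_x$ is a product of nonempty closed intervals with $I_0=\{0\}$. A
bus is \emph{pinned} if its interval is a point. Given numbers $a_x\ge0$ and
$c_x$, consider
\begin{equation}\label{eq:box}
\begin{split}
\min_{\theta\in I}\ &\sum_{e=(i,j)}\int_0^{\theta_i-\theta_j}\phi_e(t)\,dt\\
&+\sum_{x\in[n]}\Big(\frac{a_x}{2}(\theta_x-c_x)^2-s_x\theta_x\Big).
\end{split}
\end{equation}
Each integral is strictly convex and superlinear, and the graph is connected.
Hence there is a unique minimizer. It is characterized by $\theta\in I$ and
\begin{equation}\label{eq:kkt}
\begin{gathered}
s_x-h_x(\theta)=\psi_x+\nu_x,\qquad \psi_x:=a_x(\theta_x-c_x),\\
\nu_x(t-\theta_x)\le0\quad\text{for all }t\in I_x,
\end{gathered}
\end{equation}
for $x\in[n]$. We call $\psi_x$ the \emph{shunt flow} and $\nu_x$ the
\emph{reaction} at $x$.

With no shunts and $I_x=\R$ for $x\in[n]$, this shows that \eqref{eq:pf} has a
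unique solution $\theta(s)$. The \emph{power flow operator} is
$F(s):=p(\theta(s))\in\R^E$.

\subsection{System Monotonicity}
\begin{lemma}\label{lem:comp}
Let $D\subseteq[n]$. For two angle vectors put $u=\theta'-\theta$,
$\delta=p(\theta')-p(\theta)$ and $z=h(\theta')-h(\theta)$.

(a) If $u=0$ on $\partial D$, then $|\delta_e|\le\|z\|_D$ for every branch $e$
with an end in $D$.

(b) If $u=0$ on $\partial D$, and $\sigma\in[-1,1]^D$ has $\sigma_x=\sign u_x$
whenever $u_x\ne0$, then $\sum_{x\in D}\sigma_xz_x\ge0$.

(c) If $u\ge0$ outside $D$ and $z\ge0$ on $D$, then $u\ge0$ everywhere, and
$z_x\le0$ wherever $u_x=0$.
\end{lemma}
\begin{proof}
The increment $\delta$ is a flow with net outflows $z$. On each branch it runs
from the larger value of $u$ to the smaller, and it vanishes exactly when the
two values are equal.

(a) Let $e$ have ends $i,j$ with $u_i>u_j$. Either $u_i>0$ or $u_j<0$, and by
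symmetry we assume the former. The set $D'=\{x\in D:u_x\ge u_i\}$ contains $i$
but not $j$. Every branch leaving $D'$ carries an outward increment, and these
increments sum to $\sum_{x\in D'}z_x$.

(b) Extend $\sigma$ by zero. The sum equals
$\sum_e(\sigma_i-\sigma_j)\delta_e$ over the branches meeting $D$. If
$\delta_e>0$ then $u_i>0$ or $u_j<0$, so $\sigma_i=1$ or $\sigma_j=-1$, and the
term is nonnegative. The case $\delta_e<0$ is symmetric.

(c) If $\{u<0\}\subseteq D$ were nonempty, connectivity would give it a
strictly negative net outflow, contrary to $z\ge0$. So $u\ge0$, and at a zero
of $u$ no increment points outward.
\end{proof}

Part (a) with $D=[n]$ gives
\begin{equation}\label{eq:lip}
\|F(s)-F(s')\|_\infty\le\|s-s'\|_1 .
\end{equation}
Say that $D\subseteq[n]$ is \emph{enclosed} by a box if every bus of
$\partial D$ is pinned. The set $[n]$ is always enclosed.

\begin{lemma}\label{lem:contr}
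Let $D$ be enclosed by $I$.

(a) Solve \eqref{eq:box} for $s$ and for $s'$, with the same box and shunts.
Then $\|\psi'-\psi\|_D+\|\nu'-\nu\|_D\le\|s'-s\|_D$.

(b) The solution $\theta^I$ of \eqref{eq:box} without shunts attains
\[
d_D(I):=\min_{\theta\in I}\|s-h(\theta)\|_D .
\]
\end{lemma}
\begin{proof}
(a) Use the notation of Lemma~\ref{lem:comp}. If $u_x>0$ then
$\psi'_x\ge\psi_x$, and \eqref{eq:kkt} gives $\nu'_x\ge0\ge\nu_x$. The reverse
holds if $u_x<0$. If $u_x=0$ then $\psi'_x=\psi_x$. Set $\sigma_x=\sign u_x$
where $u_x\ne0$, and $\sigma_x=\sign(\nu'_x-\nu_x)$ elsewhere. The left side
equals $\sum_{x\in D}\sigma_x(s'_x-s_x-z_x)$, and Lemma~\ref{lem:comp}(b)
applies.

(b) Any $\theta\in I$ solves \eqref{eq:box} for the injections $h(\theta)$,
with zero reaction. By (a), the reaction $s-h(\theta^I)$ has norm at most
$\|s-h(\theta)\|_D$ on $D$.
\end{proof}

\subsection{Counting Flow Patterns}
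A change of total size $r$ may be spread over all buses and may alter the flow
on all branches. We now show that, to accuracy $\alpha$, its effect can be
reproduced by acting on only $O((r/\alpha)\log N)$ buses. Put
\[
K:=(8\lceil\log_2N\rceil+1)\ln(4N^2).
\]

\begin{theorem}\label{thm:cover}
Let $s\in\R^n$ and $r,\alpha>0$. For every $s'\in\Ball(s,r)$ there is a
$w\in\R^n$ with $\|w\|_1\le r$ and
$\|w\|_0\le(8r/\alpha)\lceil\log_2N\rceil$ such that
\[
\|F(s+w)-F(s')\|_\infty\le\alpha/2 .
\]
Consequently, $F(\Ball(s,r))$ is covered by at most $e^{Kr/\alpha}$ cubes of
radius $\alpha$.
\end{theorem}
\begin{proof}
Let $\theta^*=\theta(s')$. For a set $S\ni0$ of buses and $q\in\R^n$, let
$\theta^{S,q}$ equal $\theta^*$ on $S$ and satisfy $h_x=q_x$ off $S$. It exists
and is unique by \eqref{eq:box}, and $\theta^{S,s'}=\theta^*$. Let $s^-$ and
$s^+$ be the entrywise minimum and maximum of $s$ and $s'$. For
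$x\in S\setminus\{0\}$ define the \emph{share}
\[
W_x(S):=|s_x-s'_x|+h_x(\theta^{S,s^-})-h_x(\theta^{S,s^+}).
\]
The shares have three properties.

(i) \emph{$|h_x(\theta^{S,s})-s_x|\le W_x(S)$.} By Lemma~\ref{lem:comp}(c),
raising $q$ raises $\theta^{S,q}$ and lowers $h_x(\theta^{S,q})$ for $x\in S$.
So $h_x(\theta^{S,s})$ and $s'_x=h_x(\theta^{S,s'})$ both lie between
$h_x(\theta^{S,s^+})$ and $h_x(\theta^{S,s^-})$.

(ii) \emph{$\sum_xW_x(S)\le r$.} By conservation, the differences
$h_x(\theta^{S,s^-})-h_x(\theta^{S,s^+})$ over $x\in S$ sum to
$\sum_{x\notin S}|s_x-s'_x|$. The difference at the slack bus is nonnegative.

(iii) \emph{$W_x(S')\le W_x(S)$ if $S\subseteq S'$.} On $S'$ we have
$\theta^{S,s^+}\ge\theta^*=\theta^{S',s^+}$, and off $S'$ the two states have
the same injections. They agree at $x$, so Lemma~\ref{lem:comp}(c) gives
$h_x(\theta^{S,s^+})\le h_x(\theta^{S',s^+})$. In the same way,
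$h_x(\theta^{S,s^-})\ge h_x(\theta^{S',s^-})$.

Call $x\notin S$ \emph{heavy} if $W_x(S\cup\{x\})>\alpha/4$. By (iii),
enlarging $S$ creates no heavy bus. Let $U$ be the set of heavy buses and
$k=\lfloor8r/\alpha\rfloor$. If $|U|\le k$, add all of $U$ to $S$. Otherwise,
draw distinct $x_1,\dots,x_{k+1}$ uniformly from $U$. By symmetry, (ii) and the
nonnegativity of shares,
\[
\mathbb{E}\,W_{x_{k+1}}(S\cup\{x_1,\dots,x_{k+1}\})\le\frac r{k+1}<\frac\alpha8 .
\]
So $x_{k+1}$ is heavy for $S\cup\{x_1,\dots,x_k\}$ with probability below
$1/2$. Some choice of $k$ buses therefore leaves fewer than $|U|/2$ heavy ones.
Starting from $\{0\}$, at most $\lceil\log_2N\rceil$ such steps give a set $S$
with no heavy bus.

Put $w_x=h_x(\theta^{S,s})-s_x$ for $x\in[n]$. Then $w$ is supported in $S$ and
$\theta(s+w)=\theta^{S,s}$. By (i) and (ii), $\|w\|_1\le r$. Fix a branch
$e=(i,j)$ and let $S'=S\cup\{i,j\}$. The state $\theta^{S',s}$ carries exactly
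$F_e(s')$ on $e$, and it agrees with $\theta^{S,s}$ on $S$. Off $S$, the
injections of these two states differ only at $i$ and $j$. By (i) and (iii),
each difference is at most $\alpha/4$. Lemma~\ref{lem:comp}(a) with
$D=\V\setminus S$ gives $|F_e(s+w)-F_e(s')|\le\alpha/2$. (If $i,j\in S$, the
two flows are equal.)

For the cover, round each $w_x$ toward zero to a multiple of $\alpha/(2n)$. By
\eqref{eq:lip} this moves the flows by at most $\alpha/2$. The rounded vector
is a sum of at most $\|w\|_0+r/\alpha$ vectors, each having a single nonzero
entry that is such a multiple and has size at most $\alpha$. Counting zero,
there are at most $4N^2$ possible summands. This leaves at most
$e^{Kr/\alpha}$ possible centers.
\end{proof}

\section{Power Flow Privacy}
\subsection{Motivation and Definition}
The operator holds $s$ and wishes to publish synthetic injections $\hat s$ with
$F(\hat s)$ close to $F(s)$. Write
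\[
\lambda:=\Delta/\varrho,
\]
which is the Laplace scale for a single flow. We construct $1/\lambda$-private
mechanisms, which are in particular $(\Delta,\varrho)$-differentially private.
In the constructions power is measured in units of $\lambda$, so that the goal
becomes $1$-privacy. Fix a failure probability $0<\beta\le1/2$.

\subsection{Releasing Every Branch}
\begin{theorem}\label{thm:max}
Let Assumption~\ref{as:law} hold, and let $\Omega\subseteq\R^n$ be any nonempty
public set. There is a $1/\lambda$-private mechanism with output
$\hat s\in\Omega$ such that for every $s\in\Omega$, with probability at least
$1-\beta$,
\[
\|F(\hat s)-F(s)\|_\infty=O\big(\lambda\ln^8(4E/\beta)\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

The bound does not involve the branch laws or the size of the loads. With
$\Omega=\AC$, the output solves the lossless AC equations exactly. Public line
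and generator limits can be included in $\Omega$ as well. The mechanism selects
among exponentially many sets, which we do not know how to do efficiently.

\subsection{A Mechanism Built from Convex Programs}\label{sec:convex}
Suppose now that the laws are $B$-Lipschitz and that
$\|\theta(s)\|_\infty\le\Theta$, for public $B,\Theta>0$. On $\AC$ one may take
$B=\max_eb_e$ and $\Theta=\pi N/2$.

Angles can be very sensitive to the injections. Shunt flows are not: by
Lemma~\ref{lem:contr}(a), any number of them together have $L_1$-sensitivity
one. We therefore read the angles through shunts, one binary digit at a time.
This disturbs the network, so we first pin a few buses, which absorb the
disturbance caused by later readings.

Let $J=\lceil\log_2N\rceil$, and let
$\{0\}=S_0\subseteq S_1\subseteq\dots\subseteq S_J=\V$ be chosen independently
of $s$. In units with $\lambda=1$, put
\[
m=\lceil\log_2(2+2EB\Theta)\rceil,\qquad A=2Jm\ln(2nm/\beta).
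\]
Start with $I_x=[-\Theta,\Theta]$ for $x\in[n]$. At level $j=1,\dots,J$, call
the buses of $S_j\setminus S_{j-1}$ \emph{active}, and repeat the following
round $m$ times.
\begin{enumerate}
\item For active $x$, write $I_x=[c_x-\ell,c_x+\ell]$ and set $a_x=A/\ell$. Set
$a_x=0$ at other buses. Solve \eqref{eq:box}.
\item For active $x$, release $\tilde\psi_x=\psi_x+Y_x$, where the $Y_x$ are
independent Laplace variables of scale $Jm$.
\item Clip $c_x+\ell\tilde\psi_x/A$ to $[c_x-\ell/2,c_x+\ell/2]$. Replace $I_x$
by the interval of half-width $\ell/2$ around this point.
\end{enumerate}
At the end of the level, pin each active bus at the center of its interval.
After level $J$ the box is a single point $\hat\theta$. Output
$\hat s=(h_x(\hat\theta))_{x\in[n]}$.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:law} hold with $B$-Lipschitz laws, and put
$L=\ln\big(4E(1+B\Theta/\lambda)/\beta\big)$. The mechanism above is
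$1/\lambda$-private and solves $O(L^2)$ convex programs of the form
\eqref{eq:box}. It has the following guarantees, each holding with probability
at least $1-\beta$ for every $s$ with $\|\theta(s)\|_\infty\le\Theta$.

(a) For any public probability vector $\mu$ on the branches, the sets $S_j$ can
be sampled so that
\[
\textstyle\sum_e\mu_e\,|F_e(\hat s)-F_e(s)|=O(\lambda L^8).
\]

(b) Given a tree decomposition of width $w$, the sets $S_j$ can be chosen so
that $\|F(\hat s)-F(s)\|_\infty=O(\lambda wL^6)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}
In the AC case this output need not lie in $\AC$. A released flow leaves
$[-b_e,b_e]$ only on a branch whose error exceeds $b_e-|F_e(s)|$.
\end{remark}

\subsection{Generalization}
We first let generation respond to the loads.

\begin{corollary}\label{cor:opf}
Consider a public $(\Delta,\varepsilon)$-monotone dispatch rule whose
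injections lie in $\AC$, with at most one generator and one load per bus. There
is a mechanism, $(\Delta,\varrho)$-differentially private on the domain of the
rule, that outputs a synthetic load vector in that domain. With probability at
least $1-\beta$, every load, generation and AC branch flow of the synthetic
case is within
\[
O\Big(\frac{\Delta+\varepsilon}{\varrho}\ln^8(4E/\beta)\Big)
\]
of its true value.
\end{corollary}
\begin{proof}
Move each generator and load to a new leaf bus, attached by a branch with law
$\phi(t)=t$, and make one generator leaf the slack bus. The original flows are
unchanged, and each load and generation is now a branch flow. Apply
Theorem~\ref{thm:max} with $\lambda=2(\Delta+\varepsilon)/\varrho$, taking for
$\Omega$ the injections produced by the rule.
\end{proof}

The method also covers flows that are chosen by optimization.

\begin{corollary}\label{cor:mcf}
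Give each branch a public compact interval of allowed flows and a public
continuous convex cost on it. Let $\Omega$ be a nonempty public set of
injections for which the minimum-cost flow exists and is unique. Then
Theorem~\ref{thm:max} holds with this flow in place of $F$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:mcf}.
\end{proof}

This includes OPF with fully controllable branch flows and a unique optimum.
Each generator is represented by a branch from an artificial slack bus, and no
monotonicity pair is needed.

\section{Examples}
\subsection{Radial Network}
On a tree, each flow is a sum of injections over a subtree, whatever the laws.
Subtrees are intervals in depth-first order, so the binary tree mechanism
\cite{DNPR,CSS} has expected maximum error $O(\lambda\log^2N)$. On a path with
loads in $\{0,\Delta\}$, the flows are the prefix sums of a bit stream. For
$\varrho\le1$ and $n\varrho$ above an absolute constant, every
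$(\Delta,\varrho)$-differentially private mechanism then has worst-case
expected maximum error at least a constant times $\lambda\log^2(n\varrho)$
\cite[Thm.~1]{HL}; see also \cite{BDL}. So the exponent in
Theorem~\ref{thm:max} cannot be reduced below $2$.

\subsection{A Bad Topology for Fixed Noise}
The binary tree mechanism adds noise whose distribution does not depend on the
data. On meshed AC networks this approach fails, however the noise is
correlated.

\begin{theorem}\label{thm:fixed}
There are constants $c,k_0>0$ with the following property. For every integer
$k\ge k_0$, every $\Delta>0$ and every $0<\varrho\le1$, there is a lossless AC
network with $N=4k+2$ buses and treewidth two on which (a) and (b) hold. In
both, $Z$ is any random vector whose law does not depend on $s$, and privacy is
required only on $\AC$.

(a) If $F(s)+Z$ is $(\Delta,\varrho)$-differentially private and
$\Prob\{\|Z\|_\infty\le\alpha\}\ge0.9$, then $\alpha\ge c\lambda N$.

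(b) If $s+Z$ is $(\Delta,\varrho)$-differentially private and
$\Prob\{\|F(s+Z)-F(s)\|_\infty\le\alpha\}\ge0.9$ for all $s\in\AC$, then
$\alpha\ge c\lambda\sqrt N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Conclusion}
In a lossless network with increasing branch laws, all flows can be released
privately with an error that exceeds the noise for one flow by only a
polylogarithmic factor. Neither cycles nor nonlinearity prevent this, although
together they defeat fixed additive noise. Three questions remain open: whether
the maximum-error bound can be attained efficiently on every topology, where
between $2$ and $8$ the true exponent lies, and what happens with losses and
variable voltage magnitudes.

\appendix
\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}
Take $\lambda=1$. We use only \eqref{eq:lip} and the covering bound of
Theorem~\ref{thm:cover}, and only at points of $\Omega$. In this proof set
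\begin{gather*}
J=\lceil\log_2E\rceil+1,\qquad R=n\big(1+2\ln(2n/\beta)\big),\\
M=1+E(2R+2),\qquad \Lambda=\ln(2J^2M/\beta),\\
\eta=1/(4J),\qquad r_j=8J^2\Lambda2^j,\qquad \alpha=96KJ^3\Lambda .
\end{gather*}
Then $3Kr_j/\alpha=\eta2^j$ and $1\le r_1\le\alpha$. All arbitrary choices
below follow fixed rules that depend only on what has been released. If a set
from which we must choose is empty, the mechanism stops and outputs a fixed
point of $\Omega$.

\emph{Initial step.} Add Laplace noise of scale $2$ to $s$ and round to
integers, obtaining $\tilde s$. This is $1/2$-private. With probability at
least $1-\beta/2$, the true $s$ lies in
$\Omega_0:=\Omega\cap\Ball(\tilde s,R)$. By \eqref{eq:lip}, each
$\lfloor F_e\rfloor$ takes at most $2R+2$ values on $\Omega_0$.

\emph{Phases.} We maintain a public estimate $y\in\R^E$, a tolerance $\tau$ and
a bound $b$, with the invariant
\begin{equation}\label{eq:inv}
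\#\{e:|F_e(s)-y_e|>\tau\}\le b .
\end{equation}
Initially $y=0$, $\tau=0$ and $b=E$. Each of $J$ phases halves $b$ and adds
$3J\alpha$ to $\tau$.

Within a phase, let $G_e(q)$ be $F_e(q)-y_e$ minus its projection onto
$[-\tau,\tau]$. This is a $1$-Lipschitz function of $F_e(q)$. Put
\[
\Cell_0=\{q\in\Omega_0:\|G(q)\|_0\le b\}.
\]
This set is public, and it contains $s$ by \eqref{eq:inv}.

\emph{Test sets.} We claim that for $q\in\Cell_0$ and $1\le j<J$ there is a set
$T_j(q)\subseteq\supp G(q)$ of at most $2^j$ branches with the following
property. If $q'\in\Cell_0\cap\Ball(q,3r_j)$ and $|G_e(q)-G_e(q')|\le1$ on
$T_j(q)$, then
\begin{equation}\label{eq:test}
\#\{e\in\supp G(q):|G_e(q)-G_e(q')|>3\alpha\}\le\eta b .
\end{equation}
This is trivial if $G(q)=0$. Otherwise, cover
$G(\Cell_0\cap\Ball(q,3r_j))$ by at most $e^{\eta2^j}$ cubes of radius
$\alpha$. For a center $v$ let
\[
H_v=\{e\in\supp G(q):|G_e(q)-v_e|>2\alpha\}.
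\]
If $|H_v|>\eta b$, then $2^j$ independent uniform samples from $\supp G(q)$ all
miss $H_v$ with probability less than $e^{-\eta2^j}$. Hence some sample
$T_j(q)$ meets every such $H_v$. Given $q'$, let $v$ be the center of a cube
containing $G(q')$. Then $T_j(q)$ misses $H_v$, so $|H_v|\le\eta b$. Every
branch counted in \eqref{eq:test} lies in $H_v$, which proves the claim.

For the last level put $T_J(q)=\supp G(q)$, which has at most $2^J$ elements.
The \emph{$j$th label} of $q$ is the set of pairs $(e,\lfloor F_e(q)\rfloor)$
with $e\in T_j(q)$. It takes at most $M^{2^j}$ values.

\emph{Selection.} For $j=1,\dots,J$, partition $\Cell_{j-1}$ by the $j$th
label, and choose a cell $\Cell_j$ by Lemma~\ref{lem:dp}(b) with
$\kappa=1/(2J^2)$. Then take any $q^*\in\Cell_J$ and replace $y$ by $y+G(q^*)$.
There are $J^2$ selections in all, so the whole mechanism is $1$-private.

\emph{Accuracy.} Except with probability $\beta/(2J^2)$, selection $j$
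increases the distance from $s$ by at most $4J^2\Lambda2^j$. Assume that no
selection fails. Then $\dist(s,\Cell_j)<r_j$, so there are points
$q_j\in\Cell_j$ with $\|q_j-s\|_1\le r_j$.

For $j<J$, both $q_j$ and $q_{j+1}$ lie in $\Cell_j$, and they are within
$3r_j$ of each other. They have the same test set, on which their flows differ
by less than $1$. We may therefore apply \eqref{eq:test} in both directions.
Since both vectors vanish outside the two supports, $G(q_j)$ and $G(q_{j+1})$
differ by more than $3\alpha$ on at most $2\eta b$ branches.

At the ends of the chain, \eqref{eq:lip} gives
$\|G(s)-G(q_1)\|_\infty\le\alpha$, and the last label gives
$\|G(q_J)-G(q^*)\|_\infty\le1$. Thus $|G_e(s)-G_e(q^*)|\le3J\alpha$ on all but
at most $2\eta Jb=b/2$ branches. As $|F_e(s)-y_e-G_e(s)|\le\tau$ for the old
$y$, the new $y$ satisfies \eqref{eq:inv} with $\tau+3J\alpha$ and $b/2$.

After $J$ phases $b<1$, so $\|F(s)-y\|_\infty\le3J^2\alpha$. Output any
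$\hat s\in\Omega$ with $\|F(\hat s)-y\|_\infty\le3J^2\alpha$. The error is at
most $6J^2\alpha=576KJ^5\Lambda=O(\ln^8(4E/\beta))$, and the total failure
probability is at most $\beta$.

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}
Take $\lambda=1$, with $J,m,A$ as in Section~\ref{sec:convex}. In each of the
$Jm=O(L^2)$ rounds, the box and the shunts are determined by earlier releases.
By Lemmas~\ref{lem:contr}(a) and~\ref{lem:dp}(a), the round is
$1/(Jm)$-private. This proves privacy.

There are $nm$ noise variables in total. With probability at least $1-\beta/2$
all have size at most $A/2$, which we now assume. Put $\Gamma=2Am+1=O(L^4)$.

\emph{Cost of one level.} Let $D$ be enclosed at the start of a level, and let
it contain $k$ active buses. We claim that the level increases $d_D(I)$ by at
most $k\Gamma$.

Consider a round with box $I$ and solution $\theta$. Since $\theta\in I$, we
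have $\|\psi\|_D\le kA$. By \eqref{eq:kkt}, $\theta$ also solves \eqref{eq:box}
without shunts for the injections $s-\psi$, with the same reaction $\nu$.
Lemma~\ref{lem:contr} gives $\|\nu\|_D\le d_D(I)+kA$, and hence
\[
\|s-h(\theta)\|_D\le d_D(I)+2kA .
\]
The point $c_x+\ell\tilde\psi_x/A$ is within $\ell/2$ of $\theta_x$. This
remains true after clipping, because $\theta_x\in I_x$. So $\theta$ lies in the
new box, and $d_D$ rises by at most $2kA$ in the round.

After $m$ rounds the active intervals have half-width
$\Theta2^{-m}\le1/(2EB)$. Moving one angle to the center of its interval
therefore changes $h$ by at most $1$ in $L_1$. So pinning adds at most $k$ to
$d_D$, which proves the claim.

Let $\theta^j$ be the solution of \eqref{eq:box} without shunts after level
$j$, and let $q_j$ be its injections, so that $F(q_j)=p(\theta^j)$. The initial
box contains $\theta(s)$, so $q_0=s$. Also $q_J=\hat s$, and $\theta^j$ and
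$\theta^{j+1}$ agree on $S_j$.

\emph{Part (a).} For $1\le j<J$, let $T_j$ consist of $2^j$ branches drawn
independently from $\mu$. Obtain $S_j$ by adding their ends to $S_{j-1}$. Then
$|S_j\setminus\{0\}|\le2^{j+2}$ for all $j\le J$. The claim with $D=[n]$ gives
\[
\|q_j-s\|_1\le r_j:=\Gamma2^{j+2}.
\]
Fix $1\le j<J$ and $\alpha=\Gamma2^i$ with $0\le i\le j+1$. There are at most
$J^2$ such pairs. By Theorem~\ref{thm:cover}, cover $F(\Ball(s,r_{j+1}))$ by at
most $e^{Kr_{j+1}/\alpha}$ cubes of radius $\alpha$. This cover does not depend
on the samples. For centers $v,v'$ let
$H_{vv'}=\{e:|v_e-v'_e|>2\alpha\}$. Put $\Lambda=\ln(2J^2/\beta)$ and
\[
\eta=2^{-j}(2Kr_{j+1}/\alpha+\Lambda)\le(16K+2\Lambda)\Gamma/\alpha .
\]
By a union bound, except with probability $\beta/(2J^2)$, the sample $T_j$
meets every $H_{vv'}$ with $\mu(H_{vv'})>\eta$. Assume this for all pairs
$(j,\alpha)$.

Let $v,v'$ be centers of cubes containing $F(q_j)$ and $F(q_{j+1})$. These two
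flows agree on $T_j$, so $T_j$ misses $H_{vv'}$. Writing
$\delta_e=|F_e(q_j)-F_e(q_{j+1})|$, we get
\[
\mu\{e:\delta_e>4\alpha\}\le\mu(H_{vv'})\le(16K+2\Lambda)\Gamma/\alpha .
\]
By \eqref{eq:lip}, $\delta_e\le\Gamma2^{j+4}$. Integrating the tail over the
intervals $[4\alpha,8\alpha]$ gives
\[
\textstyle\sum_e\mu_e\delta_e\le4\Gamma+4(j+2)(16K+2\Lambda)\Gamma=O(L^7).
\]
Finally, $\|F(s)-F(q_1)\|_\infty\le8\Gamma$. Summing over $j$ proves (a).

\emph{Part (b).} Every induced subgraph, on a set $D$ of buses, has at most
$w+1$ buses whose removal leaves components of size at most $|D|/2$. They can
be taken from one bag of the decomposition \cite{RS}. Obtain $S_j$ from
$S_{j-1}$ by adding such a set in each component of the graph with $S_{j-1}$
deleted. Since $n<2^J$, we reach $S_J=\V$.

Let $D$ be one of the components treated at level $j$. It is enclosed. For
$j>1$ it lies in a component treated at level $j-1$. By induction, the claim
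and Lemma~\ref{lem:contr}(b) give
\begin{align*}
\|s-q_{j-1}\|_D&\le(j-1)(w+1)\Gamma,\\
\|s-q_j\|_D&\le j(w+1)\Gamma .
\end{align*}
By Lemma~\ref{lem:comp}(a), the flow on a branch meeting $D$ changes by at most
$(2j-1)(w+1)\Gamma$ at this level. A branch that meets no such $D$ has both
ends pinned, and its flow does not change. The total error is at most
$J^2(w+1)\Gamma=O(wL^6)$.

\subsection{Proof of Corollary \ref{cor:mcf}}\label{app:mcf}
Let $f_e$ be the cost on the interval $P_e$, and let $F^*(s)$ be the optimal
flow. For $k\ge1$ define
\[
f^k_e(p)=\min_{t\in P_e}\{f_e(t)+k(p-t)^2\}+p^2/k .
\]
The first term is a Moreau envelope, so it is convex and continuously
differentiable. Hence $(f_e^k)'$ is a continuous increasing bijection of $\R$,
and its inverse satisfies Assumption~\ref{as:law}. The power flow operator
$F^k$ of these inverse laws minimizes $\sum_ef_e^k$ subject to conservation,
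with the angles as multipliers.

Fix $s\in\Omega$. Let $p^k=F^k(s)$, let $t^k$ collect the inner minimizers at
$p^k$, and let $p^*=F^*(s)$. Then
\[
\sum_ef_e(t_e^k)+k\|p^k-t^k\|_2^2\le\sum_ef_e(p_e^*)+\|p^*\|_2^2/k .
\]
So $p^k-t^k\to0$, and every limit point of the bounded sequence $p^k$ is
feasible and optimal. By uniqueness, $F^k\to F^*$ pointwise on $\Omega$. In
particular $F^*$ satisfies \eqref{eq:lip}.

Take finitely many points of $\Omega\cap\Ball(s,r)$ whose images under $F^*$
are pairwise more than $\alpha$ apart in $L_\infty$. Their images under $F^k$
have the same property for large $k$. By Theorem~\ref{thm:cover} at radius
$\alpha/2$, there are at most $e^{2Kr/\alpha}$ of them. A maximal such family
gives a cover of radius $\alpha$. Appendix~\ref{app:max} now applies with $2K$
in place of $K$.

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
The network has two parts, which share only the slack bus. The first is a chain
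of triangles. Put $x_0=0$, and for $j\in[k]$ join $x_j$ to $x_{j-1}$ both
directly and through a middle bus $x'_j$. The second has a hub $o$, joined to
the slack bus by a branch of susceptance $kt$. For $j\in[k]$, a bus $v_j$ is
joined directly to $o$, and to the slack bus through a middle bus $v'_j$. All
other susceptances equal $t$. The graph has $4k+2$ buses and treewidth two.

For $\omega\in\{0,1\}^k$, let $s_\omega$ be the injections of the state with
$\theta_o=0$ and
\[
\theta_{x_j}-\theta_{x_{j-1}}=\theta_{v_j}=\omega_j\pi/3,
\]
in which each middle bus has the average angle of its neighbors. The operator
$F$ is differentiable at $s_\omega$, by the inverse function theorem. Its
derivative $F'_\omega$ is the DC flow map with susceptances
$b_e\cos(\theta_i-\theta_j)$, and does not depend on $t$. Injections and flows
at fixed angles scale with $t$. Therefore, as $t\to\infty$,
\begin{equation}\label{eq:lin}
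F(s_\omega+z)-F(s_\omega)\to F'_\omega z
\end{equation}
uniformly for $z$ in bounded sets, and these points lie in $\AC$ for large $t$.
Define
\[
g_i=\frac{\cos(i\pi/3)}{\cos(i\pi/3)+\frac12\cos(i\pi/6)},\qquad i=0,1 .
\]
Then $g_0=2/3$ and $g_1=4-2\sqrt3$, so $g_0-g_1>1/8$.

\emph{Part (a).} Raise the injection at $x_k$ by $r=k\lambda/10$, starting from
$s_\omega$, and let $d_\omega$ be the change in the flows. In the linearized
network, the $j$th direct branch of the chain carries $g_{\omega_j}r$. So for
large $t$ the $2^k$ vectors $d_\omega$ are pairwise more than $r/8$ apart in
$L_\infty$.

If $\alpha\le r/16$, the cubes $Q_\omega$ of radius $\alpha$ around them are
disjoint. At the raised input, the output lies in $F(s_\omega)+Q_\omega$ with
probability at least $0.9$. Applying privacy $\lceil r/\Delta\rceil$ times
gives
\[
\Prob\{Z\in Q_\omega\}\ge0.9\,e^{-k/10-1}.
\]
These probabilities sum to more than $1$ when $k\ge2$. Hence
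$\alpha>k\lambda/160$.

\emph{Part (b).} In the linearized network, a unit injection at $o$ sends a
flow $\gamma_\omega\ge1/2$ along the branch from $o$ to the slack bus. It
raises the angle at $v_j$ by $g_{\omega_j}$ times the rise at $o$, and the
angle at $v'_j$ by half as much. The inverse Laplacian is symmetric, so the
entry of $F'_\omega Z$ on that branch is $\gamma_\omega X_\omega$, where
\[
X_\omega=Z_o+\sum_jg_{\omega_j}U_j,\qquad U_j=Z_{v_j}+\tfrac12Z_{v'_j}.
\]
Suppose $\alpha\le\alpha_0:=c_1\lambda\sqrt k$. Injections are signed sums of
flows, so $\|Z\|_\infty\le E\alpha_0$ whenever the output is accurate. Choose
$t$ so that the error in \eqref{eq:lin} is at most $\alpha_0$ on this set. Then
\begin{equation}\label{eq:small}
\Prob\{|X_\omega|\le4\alpha_0\}\ge0.9
\end{equation}
for each $\omega$, and hence for uniformly random $\omega$ independent of $Z$.

By privacy, shifting $U_j$ by at most $\lambda$ changes probabilities by a
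factor of at most $e^2$. The interval $(-\lambda/200,\lambda/200)$ has $100$
disjoint translates within this range, so it contains $U_j$ with probability at
most $e^2/100<0.1$. By Markov's inequality, with probability at least $0.8$ we
have $|U_j|\ge\lambda/200$ for at least $k/2$ indices.

Condition on such a $Z$. Then $X_\omega$ is affine in the bits $\omega_j$, and
at least $k/2$ of its coefficients have size at least $\lambda/1600$. By the
Littlewood--Offord inequality \cite{Erdos}, it falls in any half-open interval
of length $\lambda/1600$ with probability at most $\sqrt{2/k}$. The probability
in \eqref{eq:small} is therefore at most
\[
0.2+(12800\,c_1\sqrt k+1)\sqrt{2/k}.
\]
This is below $0.9$ for a small absolute $c_1$ and large $k$, a contradiction.
Hence $\alpha>c_1\lambda\sqrt k$. Taking $t$ large enough for both parts
completes the proof.

\end{document}
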